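\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{Constrained Heterogeneous $k$-facility Location Games with Max-variant Cost: Which Site Limits Allow Ratio 3?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Site Limits Allow Ratio 3?}
\institute{}
\maketitle

\begin{abstract}
We study the constrained heterogeneous facility location model of Zhao, Liu, Fang and Nong with an arbitrary number $k$ of facilities. Each agent has a private location on the real line and a public set of facilities that she needs, and pays her distance to the farthest of them. A multiset $A$ specifies the feasible sites and how many facilities each can host. For the sum cost, the best ratio of a deterministic strategyproof mechanism is known to be 3 for one facility, and at least 7 for two facilities in the worst case over $A$. We ask which multisets cause this loss.

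For every $k$ and every $A$ with at least two sites, we prove that a deterministic strategyproof mechanism with sum cost ratio 3 exists if and only if every site other than the leftmost and the rightmost can host $k$ facilities. When this condition holds, one mechanism based on nested minimum cuts is 3-approximate for all symmetric norms of the agents' costs simultaneously, which is the best possible for both the sum cost and the maximum cost. When it fails, the sum cost ratio exceeds $3.49$. We also show that if facilities may be built anywhere on the line, then for every $k$ a deterministic group strategyproof mechanism minimizes the sum cost exactly and is 2-approximate for all symmetric norms.

\keywords{Mechanism design \and Facility location \and Strategyproof \and Optional preference \and Minimum cut}
\end{abstract}

\section{Introduction}

In a constrained heterogeneous facility location game, a planner has to build several different facilities at designated sites, using locations reported by strategic agents. Zhao, Liu, Fang and Nong~\cite{Zhao2022} describe the sites by a multiset $A$, in which the multiplicity of a site is the number of facilities it can host. They use the Max-variant cost, under which an agent pays her distance to the farthest facility she needs. In the compulsory setting, where everybody needs every facility, they obtain the tight deterministic ratio 3, the same as for a single facility. The optional setting, where different agents need different facilities, is harder. For two facilities and the sum cost, the known bounds are 7 from below~\cite{KV2026} and 11 from above~\cite{Lotfi2023}.

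These bounds are worst cases over all multisets. However, the planner knows $A$ before she chooses a mechanism, and she may be able to change it, for example by enlarging a site. This leads to the question of this paper: \emph{for which multisets $A$ does the optional setting still admit ratio 3?}

Two things tie the facilities together. They compete for room at the sites, and the Max-variant links any two facilities that have a common user. The second effect matters even when room is unlimited. Let $A$ consist of $k$ copies of 0 and $k$ copies of 1. Put $k$ agents at 0, the $j$th of whom needs only the $j$th facility, and two agents at 1 who need all facilities. Building each facility at the median of its users has sum cost $k$, while building all of them at 0 has sum cost 2. Nevertheless, we show that the second effect can be neutralized for every $k$, and that competition for room raises the ratio exactly when it occurs at an interior site.

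\subsection{Our Contribution}

We consider deterministic mechanisms without money on the real line, with private locations and public preferences. The number $k$ of facilities is arbitrary.

In Section~\ref{model}, we state the model. We call $A$ \emph{ample} if every site except possibly the leftmost and the rightmost has multiplicity at least $k$, and \emph{scarce} otherwise. We always assume that $A$ has at least two sites.

In Section~\ref{ample}, we prove our main result. For every ample $A$, there is a strategyproof mechanism that is 3-approximate for all symmetric norms of the cost vector at once. For each such $A$, the ratio 3 is optimal under both the sum cost and the maximum cost. The mechanism holds one vote for each gap between consecutive sites, and this vote decides which \emph{set} of facilities lies to the left of the gap. The mechanism is not group strategyproof.

In Section~\ref{scarce}, we prove the converse. For every scarce $A$, every strategyproof mechanism has sum cost ratio greater than $3.49$. Hence the ample multisets are exactly those that allow ratio 3, and no multiset has its best sum cost ratio in $(3,3.49]$.

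In Section~\ref{free}, we remove the constraint altogether. We give a group strategyproof mechanism that is optimal for the sum cost and 2-approximate for all symmetric norms.

Together, these results separate the sources of loss under the sum cost. Optional preferences alone give ratio 1. Restricting the facilities to finitely many sites raises it to exactly 3, with or without limits at the two end sites. A limit below $k$ at an interior site raises it further.

\subsection{Related Work}

Moulin~\cite{Moulin1980} studied strategyproof rules for single peaked preferences, and Procaccia \& Tennenholtz~\cite{PT2013} introduced approximate mechanism design without money. For one facility and finitely many sites on the line, the best deterministic ratio is 3. This is due to Feldman et al.~\cite{Feldman2016} for the sum cost and to Tang et al.~\cite{Tang2020} for the maximum cost. Heterogeneous facilities with public locations and private preferences, the opposite of our assumption, were studied by Serafino \& Ventre~\cite{SV2016}, Chen et al.~\cite{Chen2020} and Sha et al.~\cite{Sha2025}.

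The closest work concerns the model of Zhao et al.~\cite{Zhao2022,Zhao2023}. For two facilities with optional preferences, they gave ratios $2n+1$ for the sum cost and 9 for the maximum cost. Lotfi \& Voudouris~\cite{Lotfi2023} achieved 11 and 5 with one mechanism, and suggested studying objectives between the two. These upper bounds do not require $A$ to be ample, while ours does. Gruszecki \& Anshelevich~\cite{GA2026} treated $k$ facilities that are needed by all agents. They obtained sum cost ratio 3 with designated sites and an optimal mechanism without them. We know of no earlier ratio independent of $k$ for private locations and optional preferences under the Max-variant, even with unlimited room at the sites.

Kanellopoulos et al.~\cite{KVZ2023} studied two facilities when an agent pays the sum of her distances, including the case in which the facilities may share a site. Kanellopoulos \& Voudouris~\cite{KV2026} proved a lower bound of 7, which also corrects a claimed upper bound of 3 for agents who need one facility each. Their proof uses only such agents, so it applies to the Max-variant. It relies on three almost equally spaced sites of multiplicity one. Our lower bound is smaller, but it holds for each scarce multiset, as a characterization requires. Like theirs, it fixes the users of one facility and examines the rule induced on the users of the other.

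Several of our tools are borrowed. Picard \& Ratliff~\cite{PR1978} solved a non-strategic multifacility location problem by one minimum cut per gap. Nestedness of minimizers is a standard consequence of submodularity~\cite{Topkis1978}. Matchings between agents certify a factor of 3 in metric voting~\cite{GHS2020}. The use of matching duality in Section~\ref{free} is in the spirit of the work of Hatzl \& Karrenbauer~\cite{HK2010} on the 1-median problem.

\section{Model}\label{model}

There are $n$ agents $N=\{1,\ldots,n\}$ and $k$ facilities $\mathcal{F}=\{F_1,\ldots,F_k\}$. Agent $i$ has a private location $x_i\in\mathbb{R}$ and a public nonempty set $p_i\subseteq\mathcal{F}$ of facilities that she needs. A facility may be needed by nobody. We write $\mathbf{x}=(x_1,\ldots,x_n)$ and $\mathbf{p}=(p_1,\ldots,p_n)$.

Let $A$ be a finite multiset of at least $k$ real numbers. Its distinct elements $b_1<\cdots<b_s$, where $s\ge2$, are called \emph{sites}, and their multiplicities are $\mu_1,\ldots,\mu_s$. The sites $b_2,\ldots,b_{s-1}$ are \emph{interior}. A \emph{placement} $\mathbf{y}=(y_1,\ldots,y_k)$ builds $F_j$ at the site $y_j$ and uses each $b_e$ at most $\mu_e$ times.

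\begin{definition}
The multiset $A$ is \textbf{ample} if every interior site has multiplicity at least $k$, and \textbf{scarce} otherwise.
\end{definition}

In particular, a multiset with two sites is ample whatever its multiplicities are.

\vspace{1.2ex}
\noindent\textbf{Individual and Social Objectives.}
The cost of agent $i$ is $c_i(\mathbf{y})=\max_{F_j\in p_i}|y_j-x_i|$, always measured from her true location. Let $\mathbf{c}(\mathbf{y})$ be the vector of these costs. A norm on $\mathbb{R}^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Each symmetric norm defines a social objective $\|\mathbf{c}(\mathbf{y})\|$. Examples are the sum cost, the maximum cost, all $L_p$ norms, and the sum of the $\ell$ largest costs.

\begin{definition}
For fixed $k$ and $A$, a (deterministic) \textbf{mechanism} $f$ assigns a placement $f(\mathbf{x},\mathbf{p})$ to every profile, with any number of agents. It is \textbf{$\rho$-approximate} for an objective if $\|\mathbf{c}(f(\mathbf{x},\mathbf{p}))\|\le\rho\|\mathbf{c}(\mathbf{y}^\star)\|$ for all profiles and all placements $\mathbf{y}^\star$. The least such $\rho$ is its \textbf{approximation ratio}.
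\end{definition}

\begin{definition}
A mechanism is \textbf{strategyproof} if at no profile can an agent strictly lower her cost by reporting another location. It is \textbf{group strategyproof} if at no profile can a nonempty set of agents change their reports so that all of them strictly lower their costs.
\end{definition}

\noindent\textbf{Notations.}
Let $t_i$ be the site nearest to $x_i$, with ties broken to the left. For $1\le e\le s-1$, \emph{gap} $e$ is the interval $(b_e,b_{e+1})$. Agent $i$ is a \emph{left agent} at gap $e$ if $t_i\le b_e$, and a \emph{right agent} otherwise. For a placement $\mathbf{y}$, let $\Lambda_e(\mathbf{y})=\{F_j\mid y_j\le b_e\}$. Agents $i$ and $h$ \emph{share a facility} if $p_i\cap p_h\neq\emptyset$. We write $z^+=\max\{z,0\}$.

\section{Ample Setting}\label{ample}

In this section, we show that 3 is a lower bound for every multiset, and then attain it for every ample multiset.

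\subsection{Lower Bound}

Suppose that the agents of a nonempty set $G$ need only $F_j$, and fix all other reports. A strategyproof mechanism then induces a strategyproof one-facility rule, which maps the reports of $G$ to $y_j$. We use two properties of such rules. The first is a special case of a result of Barber\`a et al.~\cite{BBM2010}, and the second is familiar from generalized medians~\cite{Moulin1980}. Direct proofs are given in the appendix, together with all other proofs.

\begin{lemma}\label{single}
Let $g:\mathbb{R}^G\to\{b_1,\ldots,b_s\}$ be a strategyproof one-facility rule with range $W$.
\begin{enumerate}
\item[(i)] The rule $g$ is group strategyproof. In particular, at no profile do all agents strictly prefer the same point of $W$ to the outcome.
\item[(ii)] Let $b^-<b<b^+$ be consecutive sites with $b\in W$, let $u$ and $v$ be points whose unique nearest site is $b$, and let $G$ be the disjoint union of $P$ and $Q$. Then $g$ outputs $b$ when $P$ is at $b^-$ and $Q$ is at $u$, or it outputs $b$ when $P$ is at $v$ and $Q$ is at $b^+$.
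\end{enumerate}
\end{lemma}

The next theorem says that the known worst-case bounds of \cite{Feldman2016,Tang2020} hold for each fixed multiset.

\begin{theorem}\label{three}
For every $k$ and $A$, every strategyproof mechanism has approximation ratio at least 3 under the sum cost and at least 3 under the maximum cost.
\end{theorem}

\subsection{Upper Bound}

Think of $L\subseteq\mathcal{F}$ as a proposal to build exactly the facilities of $L$ to the left of gap $e$. We say that $L$ \emph{cuts} an agent at gap $e$ if it puts a facility that she needs on the other side. Thus a left agent $i$ is cut if $p_i\not\subseteq L$, and a right agent $i$ is cut if $p_i\cap L\ne\emptyset$. Let $C_e(L)$ be the set of cut agents. Let $d_i(e)=|b_{e+1}-x_i|$ for a left agent and $d_i(e)=|b_e-x_i|$ for a right agent.

\begin{lemma}\label{cost}
For every placement $\mathbf{y}$, the cost $c_i(\mathbf{y})$ is the maximum of $|x_i-t_i|$ and the numbers $d_i(e)$ over all gaps $e$ with $i\in C_e(\Lambda_e(\mathbf{y}))$.
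\end{lemma}

So an agent cares only about whether she is cut at each gap, and not about how many of her facilities lie beyond it. This allows us to hold an approval vote over sets of facilities.

Call $L$ \emph{admissible} at gap $e$ if $|L|\le\mu_1$ in case $e=1$, and $k-|L|\le\mu_s$ in case $e=s-1$. At the other gaps all sets are admissible. The set $\Lambda_e(\mathbf{y})$ is admissible for every placement $\mathbf{y}$. Let $L_e$ be the admissible set that minimizes
\begin{equation}
\Phi_e(L)=|C_e(L)|+\sum_{F_j\in L}2^{-j}.
\end{equation}
The second term is less than 1 and takes different values on different sets. Hence $L_e$ is unique, and no admissible set cuts fewer agents. Although the gaps are decided separately, the decisions are consistent.

\begin{lemma}\label{nested}
For every profile, $L_1\subseteq L_2\subseteq\cdots\subseteq L_{s-1}$.
\end{lemma}

\noindent\textit{Mechanism 1.}
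Given $(\mathbf{x},\mathbf{p})$, compute $L_1,\ldots,L_{s-1}$, and set $L_0=\emptyset$ and $L_s=\mathcal{F}$. For $e=1,\ldots,s$, build the facilities of $L_e\setminus L_{e-1}$ at $b_e$.

\vspace{1.2ex}
Admissibility enforces the limits at the two end sites. So if $A$ is ample, the output $\mathbf{y}$ is a placement, and $\Lambda_e(\mathbf{y})=L_e$ for every gap $e$. The next lemma compares it with an arbitrary placement.

\begin{lemma}\label{match}
Let $\mathbf{y}^\star$ be a placement and $e$ a gap. Put $C=C_e(L_e)$ and $C^\star=C_e(\Lambda_e(\mathbf{y}^\star))$. There is an injection $\pi_e:C\setminus C^\star\to C^\star\setminus C$ such that every $i\in C\setminus C^\star$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $i$ and $\pi_e(i)$ are on opposite sides of gap $e$ and share a facility;
\item[(b)] $e=1$ and $i$ is a left agent, or $e=s-1$ and $i$ is a right agent.
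\end{enumerate}
\end{lemma}

Intuitively, whenever the mechanism makes an agent cross a gap that she does not cross under $\mathbf{y}^\star$, a nearby agent crosses that gap under $\mathbf{y}^\star$ and can be charged for it. Because the charged agent is nearby, we can control the large costs as well as the total.

\begin{theorem}\label{main}
For every $k$ and every ample $A$, Mechanism 1 is strategyproof and is 3-approximate for all symmetric norms simultaneously. Under both the sum cost and the maximum cost, its ratio is exactly 3 and is the best possible for that $A$.
\end{theorem}

\begin{remark}
If all multiplicities are at least $k$, then Mechanism 1 runs in polynomial time. For gap $e$, take unit arcs from a source to the left agents and from the right agents to a sink. Add infinite arcs from each left agent to her facilities and to each right agent from her facilities, and an arc of capacity $2^{-j}$ from $F_j$ to the sink. The cheapest cut whose source side contains exactly the facilities of $L$ has capacity $\Phi_e(L)$. If an end site has multiplicity below $k$, the adjacent gap can be decided by trying all $2^k$ sets.
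\end{remark}

\begin{remark}
Mechanism 1 is not group strategyproof. Let $k=2$ and $A=\{-1,-1,0,0,1,1\}$. Three agents at $-1$ need $F_1$, and three agents at $1$ need $F_2$. Two further agents at $-1$ and two at $1$ need both. The output is $(-1,1)$. If the last four agents report 0, the output becomes $(0,0)$, and each of their costs drops from 2 to 1.
\end{remark}

\section{Scarce Setting}\label{scarce}

In this section, we show that one interior site of multiplicity below $k$ rules out ratio 3, whatever the distances and the other multiplicities are.

The reason is as follows. Suppose that two groups compete for the last free place at an interior site $b$. If one group loses little by moving to a neighboring site, then a good mechanism must make $b$ available to the other group. By Lemma~\ref{single}(ii), the other group then receives $b$ even at some profile where it loses little by moving away. Suitable group sizes force both groups to receive $b$ at the same profile.

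\begin{theorem}\label{lower}
Let $b$ be an interior site of multiplicity less than $k$, and let $\gamma\in(0,1]$ be the ratio of the shorter to the longer of the two gaps adjacent to $b$. Under the sum cost, every strategyproof mechanism has approximation ratio at least
\begin{equation}
1+\max\left\{2\sqrt{1+\gamma},\;1-\gamma+\sqrt{(1-\gamma)^2+4}\right\}>3.49.
\end{equation}
\end{theorem}

Theorems~\ref{three}, \ref{main} and \ref{lower} answer our question.

\begin{corollary}
For every $k$ and every $A$ with at least two sites, the following statements about deterministic strategyproof mechanisms are equivalent:
\begin{enumerate}
\item[(i)] some mechanism is $3.49$-approximate for the sum cost;
\item[(ii)] some mechanism is 3-approximate for the sum cost;
\item[(iii)] some mechanism is 3-approximate for all symmetric norms simultaneously.
\end{enumerate}
They hold if and only if $A$ is ample.
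\end{corollary}

\section{Unconstrained Setting}\label{free}

In this section, every $\mathbf{y}\in\mathbb{R}^k$ is a placement. Here it is convenient to choose the agents' costs first and the facility locations afterwards. Call $\mathbf{r}\in\mathbb{R}^n$ \emph{feasible for $\mathbf{x}$} if
\begin{equation}\label{lp}
r_i+r_h\ge|x_i-x_h|\quad\text{whenever $i$ and $h$ share a facility.}
\end{equation}
The case $i=h$ is included and says that $r_i\ge0$.

\begin{lemma}\label{radii}
The cost vector of every placement is feasible. Conversely, let $\mathbf{r}$ be feasible and set $y_j=\max\{x_i-r_i\mid F_j\in p_i\}$, with $y_j=0$ if nobody needs $F_j$. Then $c_i(\mathbf{y})\le r_i$ for all $i$.
\end{lemma}

\noindent\textit{Mechanism 2.}
Given $(\mathbf{x},\mathbf{p})$, find the feasible vector $\mathbf{r}$ for which $(\sum_i r_i,r_1,\ldots,r_n)$ is lexicographically smallest. Output the placement of Lemma~\ref{radii}.

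\vspace{1.2ex}
The feasible vectors of minimum sum form a nonempty polytope. So this vector exists and can be found by linear programming.

\begin{theorem}\label{opt}
In the unconstrained setting, for every $k$, Mechanism 2 is group strategyproof, minimizes the sum cost, and is 2-approximate for all symmetric norms simultaneously.
\end{theorem}

Under the maximum cost, no deterministic strategyproof mechanism has ratio below 2, even for one facility~\cite{PT2013}. Thus Mechanism 2 is also the best possible for both classical objectives.

\section{Conclusion}

We determined the multisets of sites for which the optional setting with Max-variant cost has a deterministic strategyproof mechanism with sum cost ratio 3. For any number of facilities, they are the multisets that impose no effective limit at an interior site. On them, one mechanism attains ratio 3 for all symmetric norms. Without any constraint on the sites, the sum cost can be minimized exactly by a group strategyproof mechanism.

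Several questions remain. We did not determine the best ratio of a given scarce multiset, and we do not know whether it stays bounded as $k$ grows when there are only three sites. Our characterization concerns the sum cost, and the maximum cost alone may allow ratio 3 on more multisets. It is also open whether ratio 3 can be reached on all ample multisets by a group strategyproof mechanism, and whether Theorem~\ref{main} has an analogue on trees.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma \ref{single}}

\begin{proof}
(i) Suppose that a set $S$ changes the outcome from $z$ to $z'$ and that all its members strictly gain. By symmetry assume $z'<z$, so that $x_i<z$ for all $i\in S$. The points that $i$ strictly prefers to $z$ form the interval $U_i=(2x_i-z,z)$. Let the members change their reports one at a time, in nondecreasing order of $x_i$. Along this order the intervals $U_i$ shrink.

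We claim that the outcome lies outside $U_i$ just after $i$ changes her report. Just before, it is either $z$ or, by induction, outside the interval of the previous member. In both cases it is outside $U_i$. By strategyproofness her change does not bring it closer to $x_i$, which proves the claim. For the last member the claim gives $z'\notin U_i$, a contradiction. The second assertion is the case $S=G$.

(ii) If $P$ or $Q$ is empty, the statement follows from (i). Otherwise, let $z$ be the outcome when $P$ is at $b^-$ and $Q$ is at $b^+$. By symmetry assume $z\ge b$. Keep $P$ at $b^-$, and suppose that the outcome is not $b$ when $Q$ is at $u$. By (i), no joint report of $Q$ yields $b$. In particular $z>b$.

Let $w$ be the smallest point of $W$ greater than $b$. Then $b^+\le w\le z$. In fact $z=w$, since otherwise the agents at $b^-$ and $b^+$ all strictly prefer $w$ to $z$. Now put $Q$ at $(b+w)/2-\eta$ for a small $\eta>0$. Among the points of $W$, these agents rank $b$ strictly first and $w$ strictly second. They cannot obtain $b$, and they can obtain $w$ by reporting $b^+$. So by (i) the outcome is $w$. But all agents strictly prefer $b\in W$ to $w$, which contradicts (i).
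\qed
\end{proof}

\subsection{Proof of Theorem \ref{three}}

\begin{proof}
Take a strategyproof mechanism with a finite ratio for the objective in question, and two agents who need only $F_1$. Let $g(x_1,x_2)$ be the location of $F_1$. If both agents are at the same site, the optimum is 0. Hence every site is in the range of $g$.

Choose coordinates in which $-1$ and $1$ are consecutive sites. By Lemma~\ref{single}(i), $g(-1,1)\in\{-1,1\}$, and by symmetry we assume $g(-1,1)=1$. For $0<\varepsilon<1$ we get $g(-1,\varepsilon)=1$, since agent 2 can obtain her unique nearest site by reporting 1. At this profile the sum cost is $3-\varepsilon$, while building $F_1$ at $-1$ costs $1+\varepsilon$.

For the maximum cost, let $O=\{g(x,\varepsilon)\mid x\in\mathbb{R}\}$. By strategyproofness, $g(x,\varepsilon)$ is a point of $O$ nearest to $x$. Thus $1\in O$ and $-1\notin O$. Suppose that $O$ has a point less than $-1$, and let $w$ be the largest one. If agent 1 is at $(w+1)/2-\eta$ for a small $\eta>0$, the outcome is $w$, and both agents strictly prefer $-1$. This contradicts Lemma~\ref{single}(i). Hence $\min O=1$ and $g(-2,\varepsilon)=1$. At this profile the maximum cost is 3, while building $F_1$ at $-1$ gives $1+\varepsilon$.

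Letting $\varepsilon\to0$ proves both bounds.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{cost}}

\begin{proof}
Since $t_i$ is a nearest site and $p_i\ne\emptyset$, we have $c_i(\mathbf{y})\ge|x_i-t_i|$. Moreover, every site greater than $t_i$ is greater than $x_i$, and every site less than $t_i$ is less than $x_i$. If $i$ is cut at gap $e$, she needs a facility at or beyond the far end of that gap, so $c_i(\mathbf{y})\ge d_i(e)$.

Conversely, let $F_j\in p_i$ with $y_j\ne t_i$, and let $e$ be the gap adjacent to $y_j$ on the side of $t_i$. Then $i$ is cut at gap $e$, and $|y_j-x_i|=d_i(e)$.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{nested}}

\begin{proof}
Let $e<e'$ be gaps, and write $L=L_e$ and $L'=L_{e'}$. Since $e<s-1$, the set $L\cap L'$ is admissible at $e$. Since $e'>1$, the set $L\cup L'$ is admissible at $e'$. We claim that
\begin{equation}\label{submod}
|C_e(L\cap L')|+|C_{e'}(L\cup L')|\le|C_e(L)|+|C_{e'}(L')|.
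\end{equation}
We compare the contributions of an agent $i$ to the two sides.

\textit{Case 1:} $i$ is a left agent at both gaps. If she contributes 2 to the left-hand side, then $p_i\not\subseteq L\cup L'$, so $p_i$ is contained in neither $L$ nor $L'$. If she contributes 1, then $p_i\not\subseteq L\cap L'$, so at least one of $L$ and $L'$ does not contain $p_i$.

\textit{Case 2:} $i$ is a right agent at both gaps. If she contributes 2 to the left-hand side, then $p_i$ meets $L\cap L'$, so it meets both sets. If she contributes 1, then $p_i$ meets $L\cup L'$, so it meets at least one of them.

\textit{Case 3:} $i$ is a right agent at $e$ and a left agent at $e'$. If $p_i$ meets $L\cap L'$, then it meets $L$. If $p_i\not\subseteq L\cup L'$, then $p_i\not\subseteq L'$.

This proves Eq.~(\ref{submod}). The tie-breaking terms of $L\cap L'$ and $L\cup L'$ have the same sum as those of $L$ and $L'$. Hence
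\begin{equation}
\Phi_e(L\cap L')+\Phi_{e'}(L\cup L')\le\Phi_e(L)+\Phi_{e'}(L').
\end{equation}
By the choice of $L'$, this gives $\Phi_e(L\cap L')\le\Phi_e(L)$. The minimizer is unique, so $L\cap L'=L$.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{match}}

\begin{proof}
First suppose that $e<s-1$. Let $X$ be a set of right agents in $C\setminus C^\star$. Let $\Gamma(X)$ be the set of left agents outside $C$ who share a facility with a member of $X$. The set $L_e\setminus\bigcup_{i\in X}p_i$ is admissible, and all agents that it cuts belong to $(C\setminus X)\cup\Gamma(X)$. No admissible set cuts fewer than $|C|$ agents, so $|\Gamma(X)|\ge|X|$.

Under $\mathbf{y}^\star$, all facilities needed by members of $X$ lie to the right of the gap. Therefore $\Gamma(X)\subseteq C^\star\setminus C$. By Hall's theorem, the right agents of $C\setminus C^\star$ can be matched to distinct left agents of $C^\star\setminus C$ so that (a) holds.

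Symmetrically, if $e>1$, then adding facilities to $L_e$ preserves admissibility. Hence the left agents of $C\setminus C^\star$ can be matched to distinct right agents of $C^\star\setminus C$ so that (a) holds. The two matchings have disjoint images.

Every agent of $C\setminus C^\star$ who is still unmatched satisfies (b). Since $\Lambda_e(\mathbf{y}^\star)$ is admissible, we have $|C|\le|C^\star|$, and so $|C\setminus C^\star|\le|C^\star\setminus C|$. Thus the unmatched agents can be assigned to distinct unused members of $C^\star\setminus C$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textbf{Strategyproofness.}
Suppose that agent $i$ misreports, and fix a gap $e$. Let $L$ and $L'$ be the sets chosen at $e$ before and after the change. By Lemma~\ref{cost}, it suffices to show that if $L$ cuts her at her true location, then so does $L'$.

Suppose not. Then $L'\ne L$, so her report has moved her to the other side of the gap. The set $L'$ puts all of $p_i\neq\emptyset$ on her true side, so it cuts her at her reported location. Let $\Psi$ denote $\Phi_e$ computed without agent $i$. The choice of $L$ under the true report gives $\Psi(L)+1<\Psi(L')$. The choice of $L'$ under the false report gives $\Psi(L')+1<\Psi(L)+1$. These inequalities contradict each other.

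\textbf{Approximation ratio.}
Let $\mathbf{y}$ be the output and let $\mathbf{y}^\star$ be any placement. Write $c_i=c_i(\mathbf{y})$ and $c_i^\star=c_i(\mathbf{y}^\star)$, and define
\begin{equation}
B_i=[l_i,u_i]=[x_i-c_i^\star,\;x_i+c_i^\star].
\end{equation}
This interval contains $t_i$ and every $y_j^\star$ with $F_j\in p_i$. We will prove that for every $T\ge0$,
\begin{equation}\label{major}
\sum_{i\in N}(c_i-c_i^\star-T)^+\le\sum_{h\in N}(2c_h^\star-T)^+.
\end{equation}

For each agent $i$ with $c_i>c_i^\star+T$, fix a location $z_i\in\{y_j\mid F_j\in p_i\}$ with $|z_i-x_i|=c_i$. If $z_i>x_i$, call her \emph{rightward} and let $J_i=(u_i+T,z_i)$. Otherwise call her \emph{leftward} and let $J_i=(z_i,l_i-T)$. The left-hand side of Eq.~(\ref{major}) is the sum of the lengths of these intervals.

Let $i$ be rightward and let $\tau\in J_i$ be a point that is not a site. Since $t_i\le u_i<\tau<z_i$, the point $\tau$ lies in a gap $e$ at which $i$ is a left agent. She is cut at this gap under $\mathbf{y}$. She is not cut there under $\mathbf{y}^\star$, because $\mathbf{y}^\star$ builds all her facilities at sites in $B_i$. Hence $h=\pi_e(i)$ is defined by Lemma~\ref{match}, and we say that $i$ \emph{charges} $\tau$ to $h$. Leftward agents charge their points in the same way, and they are right agents at the gaps concerned.

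Each $\pi_e$ is injective, so no point is charged twice to the same agent. It therefore suffices to show that the points charged to a fixed agent $h$ have total length at most $(2c_h^\star-T)^+$.

\vspace{1.1ex}\noindent\textbf{Claim 1.} A point charged to $h$ by a rightward agent lies in $(l_h+T,u_h)$. A point charged to $h$ by a leftward agent lies in $(l_h,u_h-T)$.

Let a rightward agent $i$ charge a point $\tau$ of gap $e$ to $h$. Since $h$ is cut at $e$ under $\mathbf{y}^\star$, the interval $B_h$ contains sites on both sides of the gap. Thus $[b_e,b_{e+1}]\subseteq B_h$ and $\tau<u_h$. Next, $B_i$ and $B_h$ intersect. In case (a) of Lemma~\ref{match}, both contain the location under $\mathbf{y}^\star$ of a shared facility. In case (b), we have $e=1$ and $t_i=b_1$, so both contain $b_1$. Hence $l_h\le u_i$ and $\tau>u_i+T\ge l_h+T$. The leftward case is symmetric.

\vspace{1.1ex}\noindent\textbf{Claim 2.} If $h$ is charged by a rightward agent in gap $e$ and by a leftward agent in gap $e'$, then $e<e'$.

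We have $e\ne e'$, because $\pi_e$ is injective and no agent is both rightward and leftward. Suppose that $e'<e$. Then $e>1$ and $e'<s-1$, so case (b) applies to neither of the two charging agents. By (a), $h$ is a right agent at $e$ and a left agent at $e'$. This is impossible for $e'<e$.

\vspace{1.1ex}
By the two claims, there is a point $\theta\in B_h$ such that the rightward charges to $h$ lie between $l_h+T$ and $\theta$, and the leftward charges lie between $\theta$ and $u_h-T$. (If there is no rightward charge take $\theta=l_h$, and if there are only rightward charges take $\theta=u_h$.) Since $T\ge0$, their total length is at most
\begin{equation}
(\theta-l_h-T)^++(u_h-\theta-T)^+\le(u_h-l_h-T)^+=(2c_h^\star-T)^+.
\end{equation}
This proves Eq.~(\ref{major}).

Let $v_i=(c_i-c_i^\star)^+$, and let $\mathrm{top}_\ell$ denote the sum of the $\ell$ largest entries of a vector. Taking $T$ to be the $\ell$th largest entry of $2\mathbf{c}^\star$ in Eq.~(\ref{major}), we obtain
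\begin{equation}
\mathrm{top}_\ell(\mathbf{v})\le\ell T+\sum_{i}(v_i-T)^+\le\ell T+\sum_h(2c_h^\star-T)^+=\mathrm{top}_\ell(2\mathbf{c}^\star).
\end{equation}
Ky Fan's dominance principle~\cite[Chapter IV]{Bhatia1997} states that nonnegative vectors with $\mathrm{top}_\ell(\mathbf{v})\le\mathrm{top}_\ell(\mathbf{w})$ for all $\ell$ satisfy $\|\mathbf{v}\|\le\|\mathbf{w}\|$ for every symmetric norm. In particular, such norms are monotone on nonnegative vectors. Since $\mathbf{c}\le\mathbf{c}^\star+\mathbf{v}$ coordinatewise, we conclude that
\begin{equation}
\|\mathbf{c}\|\le\|\mathbf{c}^\star\|+\|\mathbf{v}\|\le3\|\mathbf{c}^\star\|.
\end{equation}
The last assertion of the theorem follows from Theorem~\ref{three}.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $\mu\le k-1$ be the multiplicity of $b$. After reflecting and scaling, the neighboring sites are $b^-=b-1$ and $b^+=b+D$, where $D=1/\gamma\ge1$. Every site other than $b$ is then at distance at least 1 from $b$. Let $f$ be strategyproof with finite sum cost ratio $1+\sigma$. By Theorem~\ref{three}, $\sigma\ge2$.

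Our instances have two groups $G_1$ and $G_2$ located in $[b^-,b^+]$, and the agents of $G_j$ need only $F_j$. If $\mu\ge2$, we add $M$ agents at $b$ who need $F_3,\ldots,F_{\mu+1}$, where
\begin{equation}
M>(1+\sigma)(|G_1|+|G_2|)(1+D).
\end{equation}
Since $|A|\ge k$, a placement can build these $\mu-1$ facilities at $b$, and $F_1$ and $F_2$ at any two distinct sites among $b^-,b,b^+$. All upper bounds on the optimum below come from such placements. In particular, the optimum is at most $(|G_1|+|G_2|)(1+D)$, so $f$ must build $F_3,\ldots,F_{\mu+1}$ at $b$. Thus, for every value of $\mu$,
\begin{equation}\label{conflict}
f\text{ builds at most one of $F_1$ and $F_2$ at $b$.}
\end{equation}

Each group is split into two parts, $G_j=P_j\cup Q_j$. It has two configurations, each with a \emph{base cost} $\kappa$:
\begin{itemize}
\item[$\bullet$] \emph{left}: $P_j$ is at $b^-$ and $Q_j$ is at $b-1/2+\varepsilon$, with $\kappa=|Q_j|/2$;
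\item[$\bullet$] \emph{right}: $P_j$ is at $b+D/2-\varepsilon$ and $Q_j$ is at $b^+$, with $\kappa=D|P_j|/2$.
\end{itemize}
Here $\varepsilon>0$ is chosen sufficiently small after the group sizes. Up to $O(\varepsilon)$, the group pays at least $\kappa$ wherever $F_j$ is built. It pays $\kappa+O(\varepsilon)$ if $F_j$ is at $b^-$ in the left configuration, or at $b^+$ in the right configuration.

\vspace{1.1ex}\noindent\textbf{Claim 3.} Fix a configuration of $G_{3-j}$ whose base cost satisfies $\sigma\kappa<|G_j|$. Then $f$ builds $F_j$ at $b$ for at least one of the two configurations of $G_j$. If $P_j=\emptyset$, it does so for the left configuration.

To see this, put all of $G_j$ at $b$. The optimum is at most $\kappa+O(\varepsilon)$. A placement with $y_j\ne b$ costs at least $|G_j|+\kappa-O(\varepsilon)$, which is more than $1+\sigma$ times the optimum. So $b$ is in the range of the rule induced on $G_j$. The two assertions now follow from parts (ii) and (i) of Lemma~\ref{single}, respectively.

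\vspace{1.1ex}
\textit{First bound.} Suppose that $\sigma<2\sqrt{1+\gamma}$, that is, $\frac{\sigma}{2}<\frac{2}{\sigma D}+\frac{2}{\sigma}$. Then there are positive integers $\alpha,\beta,\omega$ with
\begin{equation}
\frac{\sigma D\alpha}{2}<\omega,\qquad\frac{\sigma\beta}{2}<\omega,\qquad\frac{\sigma\omega}{2}<\alpha+\beta.
\end{equation}
Take $|P_1|=\alpha$, $|Q_1|=\beta$, $P_2=\emptyset$ and $|Q_2|=\omega$, and put $G_2$ in its left configuration. By Claim 3 and the first two inequalities, $F_2$ is at $b$ for both configurations of $G_1$. By Claim 3 and the third inequality, $F_1$ is at $b$ for at least one of them. This contradicts (\ref{conflict}).

\vspace{1.1ex}
\textit{Second bound.} Suppose that $\sigma<1-\gamma+\sqrt{(1-\gamma)^2+4}$. Then $\sigma^2-2(1-\gamma)\sigma-4<0$, so $0\le\frac{\sigma}{2}-1<\frac{2}{\sigma}-\gamma$. Choose positive integers $\alpha,\beta$ with $\frac{\sigma}{2}-1<\frac{\alpha}{\beta}<\frac{2}{\sigma}-\gamma$. Equivalently,
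\begin{equation}\label{sizes}
\frac{\sigma\beta}{2}<\alpha+\beta,\qquad\frac{\sigma(D\alpha+\beta)}{2}<D\beta.
\end{equation}
Take $|P_j|=\alpha$ and $|Q_j|=\beta$ for both groups. Put $G_2$ in its left configuration and $G_1$ in its right configuration. Building $F_1$ at $b^+$ and $F_2$ at $b^-$ costs $(D\alpha+\beta)/2+O(\varepsilon)$. Any placement with $y_1=b$ costs at least $D\beta+(D\alpha+\beta)/2-O(\varepsilon)$. By the second inequality of (\ref{sizes}), $f$ does not build $F_1$ at $b$ at this profile.

By the first inequality of (\ref{sizes}) and Claim 3, $f$ therefore builds $F_1$ at $b$ when both groups are in their left configurations. Exchanging the roles of the groups shows that it builds $F_2$ at $b$ at the same profile. This contradicts (\ref{conflict}).

\vspace{1.1ex}
The first bound on $\sigma$ increases with $\gamma$, and the second decreases. At $\gamma=5/9$ they equal $2\sqrt{14}/3$ and $(4+\sqrt{340})/9$, and both numbers exceed $2.49$. Hence their maximum exceeds $2.49$ for every $\gamma\in(0,1]$.
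\qed
\end{proof}

\subsection{Proof of Lemma \ref{radii}}

\begin{proof}
If $F_j\in p_i\cap p_h$, then $|x_i-x_h|\le|x_i-y_j|+|y_j-x_h|\le c_i(\mathbf{y})+c_h(\mathbf{y})$. For the converse, let $F_j\in p_i$ and let $h$ attain the maximum that defines $y_j$. By Eq.~(\ref{lp}), we have $x_i-r_i\le y_j=x_h-r_h\le x_i+r_i$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{opt}}

\begin{proof}
Let $\mathbf{r}$ be the vector chosen at $\mathbf{x}$. By Lemma~\ref{radii}, the cost vector of the output is feasible and is at most $\mathbf{r}$ coordinatewise. Since $\mathbf{r}$ has minimum sum, the two vectors are equal. All cost vectors are feasible, so the output minimizes the sum cost.

\textbf{Group strategyproofness.}
Suppose that a nonempty set $S$ changes the profile to $\mathbf{x}'$ and that all its members strictly gain. Let $\mathbf{r}'$ be the vector chosen at $\mathbf{x}'$, and let $\mathbf{q}$ be the vector of true costs under the new output. Then $\mathbf{q}$ is feasible for $\mathbf{x}$. Moreover, $q_i<r_i$ for $i\in S$, and $q_i=r_i'$ for $i\notin S$.

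Choose $\delta>0$ smaller than every nonzero $|q_i-r_i|$, and let $z_i=\delta\cdot\mathrm{sign}(q_i-r_i)$. Note that $z_i=-\delta$ for $i\in S$. We show that $\mathbf{r}+\mathbf{z}$ is feasible for $\mathbf{x}$ and that $\mathbf{r}'-\mathbf{z}$ is feasible for $\mathbf{x}'$. Let $i$ and $h$ share a facility. If $z_i+z_h=0$, both constraints for this pair are unchanged.

\textit{Case 1:} $z_i+z_h<0$. The constraint for $\mathbf{r}'-\mathbf{z}$ clearly holds. Both $z_i$ and $z_h$ are nonpositive, so $r_i+z_i\ge q_i$ and $r_h+z_h\ge q_h$. The constraint for $\mathbf{r}+\mathbf{z}$ follows from the feasibility of $\mathbf{q}$.

\textit{Case 2:} $z_i+z_h>0$. The constraint for $\mathbf{r}+\mathbf{z}$ clearly holds. Both $z_i$ and $z_h$ are nonnegative, so neither agent is in $S$. Therefore
\begin{equation}
(r_i'-z_i)+(r_h'-z_h)=(q_i-z_i)+(q_h-z_h)\ge r_i+r_h\ge|x_i-x_h|=|x_i'-x_h'|.
\end{equation}

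Since $\mathbf{z}\neq\mathbf{0}$, the choice of $\mathbf{r}$ implies that the first nonzero entry of $(\sum_i z_i,z_1,\ldots,z_n)$ is positive. The choice of $\mathbf{r}'$ implies that it is negative, a contradiction.

\textbf{Approximation ratio.}
Form a bipartite graph on two copies of $N$, with an edge $(i,h)$ of weight $|x_i-x_h|$ whenever $i$ and $h$ share a facility. The identity is a perfect matching of this graph. Let $\pi$ be a perfect matching of maximum weight. By duality for the assignment problem~\cite[Chapter 17]{Schrijver2003}, there are real numbers $\varphi_i,\psi_i$ such that $\varphi_i+\psi_h\ge|x_i-x_h|$ on every edge and $\sum_i(\varphi_i+\psi_i)=\sum_i|x_i-x_{\pi(i)}|$.

Averaging the inequalities for $(i,h)$ and $(h,i)$ shows that the vector with entries $(\varphi_i+\psi_i)/2$ is feasible. Hence
\begin{equation}
2\sum_i r_i\le\sum_i|x_i-x_{\pi(i)}|\le\sum_i(r_i+r_{\pi(i)})=2\sum_i r_i,
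\end{equation}
and so $r_i+r_{\pi(i)}=|x_i-x_{\pi(i)}|$ for every $i$. If $\mathbf{c}^\star$ is the cost vector of any placement, then $0\le r_i\le|x_i-x_{\pi(i)}|\le c_i^\star+c_{\pi(i)}^\star$. Since $\pi$ is a permutation, $\|\mathbf{r}\|\le2\|\mathbf{c}^\star\|$ for every symmetric norm.
\qed
\end{proof}

\end{document}
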